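# THE WORST CASE OF THE EADES–LIN–SMYTH HEURISTIC FOR THE FEEDBACK ARC SET PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $G$ be a connected simple digraph with $n$ vertices, $m$ arcs and no 2-cycles, and let $r^*(G)$ be the least size of a feedback arc set of $G$. The greedy Algorithm GR of Eades, Lin and Smyth returns a feedback arc set of size at most $m/2-n/6$, and its authors asked for bounds in terms of $r^*(G)$. For $3n\le m=o(n^2)$ and every $k\ge1$, we determine the largest output of GR, over all $G$ with $r^*(G)\le k$ and all ways of breaking ties, up to a factor $1+o(1)$ in its distance from $m/2$. For $k=1$ the answer is
$$\frac m2-(1+o(1))\left(\frac n2+\frac{m^2}{4n^2\ln(n^2/m)}\right),$$
and there are digraphs which attain it however ties are broken. Hence the approximation ratio of GR is $\Theta(n^2)$. When $r^*(G)$ is unrestricted, no tie-breaking rule improves the constant in $n/6$ anywhere in this range of $m$.

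## 1 INTRODUCTION

In this paper digraphs have no loops, parallel arcs or 2-cycles, and *connected* means weakly connected. The leftward arcs of any vertex sequence $s$ form a feedback arc set $R(s)$, and $r^*(G)$ is the minimum of $|R(s)|$. Poljak and Turzík [PT86] showed that $r^*(G)\le m/2-(n-1)/4$ for connected $G$. Berger and Shor [BS90] obtained $m/2-\Omega(m/\Delta^{1/2})$ for maximum degree $\Delta$. Eades, Lin and Smyth [ELS93] then introduced the linear-time Algorithm GR, and proved that on connected digraphs it achieves
$$|R(s)|\le m/2-n/6. \tag{1.1}$$
Their example of equality is the directed triangle. They closed by asking for bounds in terms of $r^*(G)$, since experiments suggested that simple heuristics usually come close to it.

GR has since been refined for cubic digraphs [EL95], and it remains a standard of comparison in experiments [GLT23]. The closest negative result known to us is that of Coleman and Wirth [CW09], who gave tournaments on which several heuristics, including this greedy rule, miss the optimum by an unbounded factor. On a tournament, however, GR always selects a vertex of least indegree, and this indegree is at most $r^*(G)$. Thus tournaments cannot give a ratio above $n$.

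We answer the question of [ELS93] for GR in the range $3n\le m=o(n^2)$. Put $d=m/n$ and $\Lambda=\ln(n/d)$. For an integer $k\ge1$ and $0\le y\le\min\{d,\sqrt{2k}\}$, define
$$\psi(y)=n-2\min\Big\{k,\ \frac n3\sqrt{1-\frac{y^2}{2k}}\Big\},\qquad f(y)=\psi(y)+\frac{(d-y)^2}{2\Lambda},\qquad \Phi=\min_y f(y).$$
We show that the largest possible output of GR on a connected digraph with $r^*(G)\le k$ is
$$m/2-(1+o(1))\,\Phi/2. \tag{1.2}$$
Asymptotic notation refers throughout to $d/n\to0$ with $d\ge3$, and is uniform in $k$ unless a condition on $k$ is stated. The function $\psi$ is nondecreasing and lies between $n/3$ and $n$, so
$$\Phi=\frac{\max\{0,\,d-\sqrt{2k}\}^2}{2\Lambda}+\Theta(n). \tag{1.3}$$

Three consequences hold in this range of $m$.

* If $d\to\infty$, GR can be forced to return $(1/2-o(1))m$ arcs when one arc would suffice.
* If $k\le(1-\epsilon)d^2/2$ for a fixed $\epsilon>0$, and $d^2/(n\ln n)\to\infty$, then the term $n/6$ in (1.1) improves to one of larger order, namely $d^2/\Lambda$.
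* With no restriction on $r^*(G)$, the constant $1/6$ is best possible at every density, however ties are broken.

Section 2 proves the performance bound in (1.2), and Section 3 constructs digraphs which attain it. Lemma 2.1 refines the count in [ELS93]. The idea of summing arc lengths in an optimal sequence, and the use of powers of a cycle as extremal examples, come from Huang, Ma, Shapira, Sudakov and Yuster [HMSSY13], who proved that Eulerian digraphs satisfy $r^*(G)\ge(d^2+d)/2$. Section 4 comments on the Berger/Shor algorithm and on what remains open.

## 2 A PERFORMANCE BOUND IN TERMS OF THE OPTIMUM

Write $\delta(u)$ for the outdegree of $u$ minus its indegree in the current digraph. To *trim* a digraph is to delete sinks while there are any, and then sources while there are any. No source or sink remains afterwards.

Algorithm GR trims $G$ and then performs *rounds* $t=1,\dots,T$ until nothing is left. Round $t$ starts from a digraph $G_t$, deletes a vertex $u_t$ for which $g_t=\delta(u_t)$ is largest, and trims the result to obtain $G_{t+1}$. Vertices deleted as sinks fill $s$ from its right end, and all others fill it from its left end. A *run* is an execution with any choice of ties.

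The *gain* of a run is $g=m-2|R(s)|$. If $m_0$ arcs are deleted by trimming, then
$$g=m_0+\sum_t g_t.$$
Each $g_t$ is nonnegative, because the values of $\delta$ sum to zero.

In this section $G$ is connected, $m\ge3n$ and $r^*(G)\le k$. In particular $G$ has at most $k$ arc-disjoint directed cycles. We first bound the part of the gain given by
$$g^\circ=m_0+|\{t:g_t>0\}|.$$

**Lemma 2.1** Every run has $g^\circ\ge n-2k$. Moreover, for every $M\ge1$ there is a vertex set $S$ which meets all but at most $m_0+2Mk$ arcs and satisfies
$$g^\circ\ge n/3+2|S|/3-n/M.$$

**Proof** Consider a component of a digraph about to be trimmed. It loses at least as many arcs as vertices, unless it is a tree and disappears, in which case it loses one arc fewer. This is clear if it disappears. Otherwise, root a spanning tree at a surviving vertex and charge each deleted vertex to the arc joining it to its parent.

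The digraph $G$ is not a tree. Let $q$ be the total number of tree components of the digraphs $G_t-u_t$. Since $G_t$ has no source or sink, a maximal directed path in such a component forms a directed cycle with $u_t$. These cycles are arc-disjoint, so $q\le k$. Each has length at least 3 and so contains a trimmed arc, which gives $q\le m_0$. Thus
$$n\le T+m_0+\min\{k,m_0\}. \tag{2.1}$$

Cut the sequence of rounds before every $t$ with $g_t=0$. This gives a possibly empty *prefix*, followed by $z$ *epochs*, and $g^\circ=m_0+T-z$. All values of $\delta$ vanish at the start and at the end of an epoch. Hence the arcs deleted in an epoch form a nonempty union of arc-disjoint directed cycles. There are at most $k$ such cycles in all. So $z\le k$, and (2.1) gives $g^\circ\ge n-2k$.

Call an epoch *long* if it has more than $M$ rounds. Let $S$ consist of the vertices $u_t$ of the prefix and of the long epochs. In any other epoch, each of the cycles has at most $2M$ arcs incident with the vertices $u_t$ of that epoch. Therefore at most $m_0+2Mk$ arcs miss $S$.

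Finally, (2.1) gives $3g^\circ-n\ge m_0+2T-3z$. The prefix contributes at least 2 per round to the right side. An epoch with $\rho$ rounds and $\mu$ trimmed arcs contributes $\mu+2\rho-3$. This is nonnegative: if $\rho=1$ then $\mu\ge1$, since the arcs at a single vertex contain no cycle. There are at most $n/M$ long epochs, so $3g^\circ-n\ge2|S|-3n/M$. $\square$

Number the vertices $1,\dots,n$ so that at most $k$ arcs are leftward. Give the arc $uv$ the *length* $(v-u)\bmod n$, and write $\ell(E)$ for the total length of a set $E$ of arcs. Since
$$\sum_{uv\in G_t}(v-u)=\sum_{v\in G_t}(n-v)\,\delta(v)\le g_tn^2/2,$$
we have
$$\ell(G_t)\le kn+g_tn^2/2. \tag{2.2}$$

**Lemma 2.2** (a) Any $D$ arcs incident with one vertex have total length at least $D^2/4$.

(b) If every arc of $E$ meets a set $S$ of $\alpha n$ vertices, and $\beta=1-(1-\alpha)^2$, then $|E|\le\sqrt{2\beta n\,\ell(E)}+n$.

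**Proof** At most two arcs of each length meet a given vertex, and $\sum_{i\le D}\lceil i/2\rceil\ge D^2/4$. This proves (a).

For (b), assume $E\neq\emptyset$. Since $|E|\le\beta n^2/2$, the integer $h=\lceil|E|/(\beta n)\rceil$ is at most $n$. Consider the $n$ windows of $h$ cyclically consecutive vertices. An arc of length $l$ appears, tail before head, in at least $h-l$ of them. A window with $t$ vertices outside $S$ contains at most $(h^2-t^2)/2$ arcs of $E$, and the mean of $t$ is $(1-\alpha)h$. By convexity, $h|E|-\ell(E)\le\beta nh^2/2$. Completing the square gives $\ell(E)\ge|E|^2/(2\beta n)-\beta n/2$, and (b) follows. $\square$

**Theorem 2.3** Let $3n\le m=o(n^2)$ and $k\ge1$. On a connected digraph with $n$ vertices, $m$ arcs and $r^*(G)\le k$, every run of GR has gain at least $(1-o(1))\Phi$.

**Proof** We may assume that $g\le\Phi$ and $\Lambda\ge4$. Put
$$\kappa=\sqrt{2k},\qquad X=\sqrt{\Phi\Lambda},\qquad\theta=X\Lambda^{-1/4}.$$
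By (1.3), $X\to\infty$, $X=o(n)$ and $d\le\kappa+\sqrt2X$. Consequently
$$m_0/n\le\Phi/n=o(X),\qquad d\le\sqrt\Lambda\,(\kappa+\theta). \tag{2.3}$$

Let $1,\dots,\tau$ be the rounds for which $\ell(G_t)>n(\kappa+\theta)^2/2$, where possibly $\tau=0$. Put $\Gamma=g_1+\dots+g_\tau$. By (2.2), each of these rounds has $g_t\ge\theta(\kappa+\theta)/n$. Since $\Gamma\le\Phi=\theta^2/\sqrt\Lambda$,
$$\tau\le\frac{\theta n}{\sqrt\Lambda\,(\kappa+\theta)}.$$
Thus $\tau=o(n)$, and (2.3) gives $\tau/\theta\le n/d$.

Let $D_t$ be the degree of $u_t$ in $G_t$. For $t<\tau$, Lemma 2.2(a), (2.2) and $\ell(G_\tau)>kn$ give
$$\sum_{i=t}^{\tau-1}D_i^2/4\le\ell(G_t)-\ell(G_\tau)\le g_tn^2/2.$$
Summing over $t$ yields $\sum_{i<\tau}iD_i^2\le2\Gamma n^2$. Also $\sum_{\lceil\theta\rceil<i<\tau}1/i\le\Lambda$. Apply the Cauchy–Schwarz inequality on this last range, and use $D_i\le n$ for the other $i\le\tau$. We find
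$$\sum_{i\le\tau}D_i\le n\sqrt{2\Gamma\Lambda}+(\theta+2)n.$$
Hence, if $G_{\tau+1}$ has $y_0n$ arcs, then by (2.3)
$$d-y_0\le\sqrt{2\Gamma\Lambda}+o(X). \tag{2.4}$$

Take $S$ from Lemma 2.1 with $M=\sqrt{n/d}$, and define $\alpha,\beta$ as in Lemma 2.2(b). We have $\ell(G_{\tau+1})\le n(\kappa+\theta)^2/2$. Apply Lemma 2.2(b) first to all arcs of $G_{\tau+1}$, with the whole vertex set in place of $S$, and then to those which meet $S$. This gives
$$y_0\le\kappa+\theta+1,\qquad y_0\le\sqrt\beta\,\kappa+\theta+1+(m_0+M\kappa^2)/n.$$
Put $y=\max\{0,\ y_0-\theta-1-m_0/n\}$. Then $y\le\min\{d,\kappa\}$, and
$$y/\kappa\le\sqrt\beta+\min\{d/\kappa,\ M\kappa/n\}\le\sqrt\beta+\sqrt{Md/n}=\sqrt\beta+o(1).$$
So $1-\alpha\le\sqrt{1-y^2/(2k)}+o(1)$, and Lemma 2.1 yields $g^\circ\ge\psi(y)-o(n)$.

Since $y\ge y_0-o(X)$ and $\Gamma\le\Phi$, (2.4) gives $(d-y)^2/(2\Lambda)\le\Gamma+o(\Phi)$. Therefore
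$$g\ge g^\circ+\Gamma-\tau\ge f(y)-o(\Phi)\ge(1-o(1))\Phi.\qquad\square$$

## 3 DIGRAPHS WHICH ATTAIN THE BOUND

The construction has two parts, corresponding to the two terms of $f(y)$. The first is a *core*, which contains all the leftward arcs of a good sequence. Formally, a core is a digraph on $\{0,\dots,p-1\}$, not necessarily connected, with no source or sink and with $\delta\le2$ everywhere. An arc $uv$ of a core is *descending* if $u>v$.

The second part consists of a few further vertices which carry many arcs. They need no leftward arcs, but GR is forced to delete them first and gains little by doing so.

**Lemma 3.1** Let $1\le a\le c$ be integers. For $a\le j\le c$ put $L_j=\lceil c/j\rceil$ and $N_j=L_j(L_j+1)/2$. Let $K$ be a core on $p\ge2c+7$ vertices with at most $k$ descending arcs, and let $e$ be an integer with
$$p+\sum_j(j+11)N_j\ \le\ e\ \le\ (p-2c-6)\sum_jL_j. \tag{3.1}$$
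Then one can add $\nu=1+\sum_jL_j^2$ vertices and $e$ arcs to $K$ to obtain a connected digraph $G$ with $r^*(G)\le k$, such that every run of GR first reduces $G$ to $K$ and gains at most $5+\sum_j(j+7)N_j$ in doing so. If $K$ is strongly connected, so is $G$.

**Proof** *Construction.* Let $Z$ be the last $c+6$ vertices of $K$. For each *level* $j$ put $b_j=\lfloor(p-c-6)/(L_j+1)\rfloor\ge1$, and form the blocks
$$B_{j,i}=\{ib_j,\dots,(i+1)b_j-1\},\qquad0\le i\le L_j.$$
They are disjoint from $Z$.

For each $j$ and each $q\in\{1,\dots,L_j\}$, create a separate *chain* of new vertices. It consists of *hubs* $u_q,\dots,u_{L_j}$ and *relays* $u'_q,\dots,u'_{L_j-1}$, and has the following arcs.

* For $q\le i<L_j$, there are arcs $u_i\to u_{i+1}$ and $u_i\to u'_i\to u_{i+1}$.
* For $0\le r<b_j$, there is a directed path, called a *track*,
$$(q-1)b_j+r\ \to\ u_q\ \to\ qb_j+r\ \to\ u_{q+1}\ \to\cdots\to\ u_{L_j}\ \to\ L_jb_j+r.$$
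The track with $r=0$ is kept whole. Any other track may be stopped at any of its core vertices, including the first.
* Each hub sends arcs to as many vertices of $Z$ as are needed to make $\delta(u_q)=j+5$, and $\delta(u_i)=j+4$ for $i>q$. The number needed lies between $j+3$ and $j+6$.

Level $j$ has $N_j$ hubs and $L_j^2$ new vertices in all.

Finally add a vertex $u^*$ adjacent to the last $p'$ core vertices, where $p'\in\{p-1,p\}$. It receives arcs from the first $\lfloor(p'-4)/2\rfloor$ of them and sends arcs to the rest. Thus $\delta(u^*)\in\{4,5\}$, and $G$ is connected. Every new vertex lies on a directed path from $K$ to $K$, which proves the statement on strong connectivity.

With $p'=p-1$ and the shortest permitted tracks, the number of new arcs is at most the left side of (3.1). With whole tracks it is at least $\sum_jb_jL_j(L_j+1)$, which is at least the right side. Tracks can be extended two arcs at a time, and $p'$ adjusts the parity. So exactly $e$ new arcs can be obtained.

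Start from the sequence $0,\dots,p-1$. Insert each hub $u_i$ of level $j$, followed by its relay if it has one, between $B_{j,i-1}$ and $B_{j,i}$. Insert $u^*$ between its in-neighbours and its out-neighbours. All new arcs are then rightward, so $r^*(G)\le k$.

*Behaviour of GR.* While $K$ is intact, no core vertex, hub or $u^*$ is a source or sink. A relay is neither while both of its hubs are present. We claim that at the start of each round, as long as hubs remain, the deleted vertices form whole chains together with an initial part $u_q,u'_q,\dots,u_i,u'_i$ of at most one *broken* chain. Moreover, a broken chain belongs to the highest level $j$ still present.

Assume this at the start of some round. A track makes a positive contribution to $\delta$ only at its first vertex, and the tracks of one level have distinct first vertices. So the unbroken chains contribute at most 1 per level to any core vertex. The remnants of the tracks of the broken chain contribute at most 1, and so does $u^*$. Hence every core vertex has $\delta\le2+j+1+1=j+4$.

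If there is a broken chain, its next hub has lost two incoming arcs. It has $\delta=j+6$ and is the unique maximum. Otherwise the maximum is $j+5$, attained exactly at the first hubs of the chains of level $j$. In either case GR deletes such a hub. Its relay, if any, becomes a source and is trimmed, and nothing else is trimmed. This proves the claim by induction. Each of these rounds gains at most $j+7$.

When all chains are gone, core vertices have $\delta\le3$. So $u^*$ is deleted next, with gain at most 5. $\square$

The logarithm in $\Phi$ arises because $\sum_j L_j$, which governs the number of arcs, and $\sum_j jN_j$, which governs the gain, are both essentially harmonic sums.

**Lemma 3.2** Let $3n\le m=o(n^2)$ and $0\le y\le d$. There is an integer $p=(1-o(1))n$, with $p<n$, which has the following property. Suppose that $K$ is a core with $p$ vertices, at most $k$ descending arcs, and $m_K$ arcs in all, where
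$$(p-3)(y-4\sqrt n)\ \le\ m_K\ \le\ \max\{n,\ n(y-\sqrt n)\}. \tag{3.2}$$
Then Lemma 3.1 extends $K$ to a digraph with exactly $n$ vertices and $m$ arcs, and the gain made in reducing it to $K$ is at most $(1+o(1))(d-y)^2/(2\Lambda)+o(n)$.

**Proof** Put $x=d-y+4\sqrt n$, $\bar d=\max\{d,\sqrt n\}$ and $\lambda=\ln(n/\bar d)$. Then $\lambda\to\infty$, $x/\lambda\to\infty$ and $x\le5\bar d=o(n)$. Choose
$$c=\lceil(1+\lambda^{-1/2})\,x/\lambda\rceil,\qquad a=\lceil c\bar d/n\rceil,\qquad p=n-\nu.$$
Since $c\bar d/n\ge1/\lambda$, we have $c\bar d/n\le a\le(1+\lambda)c\bar d/n$. Hence
$$H=\sum_{j=a}^c1/j=\lambda+O(\ln\lambda).$$
From $c/j\le L_j\le c/j+1$ we obtain
$$\begin{aligned}
\nu&=O(c^2/a)=O\big(nx/(\bar d\lambda)\big)=O(n/\lambda),\\
\textstyle\sum_jL_j&\ge cH\ge\big(1+\lambda^{-1/2}-O(\lambda^{-1}\ln\lambda)\big)x,\\
\textstyle\sum_jjN_j&\le c^2H/2+O(c^2)=(1+o(1))\,x^2/(2\lambda).
\end{aligned}$$
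Also $\sum_jN_j\le\nu$ and $p-2c-6=n(1-O(1/\lambda))$.

We check (3.1) for $e=m-m_K$. Its right side is eventually at least $(1+\lambda^{-1/2}/2)nx$, whereas (3.2) gives
$$e\le nx+(\nu+3)d=(1+O(1/\lambda))\,nx.$$
Its left side is at most $n+o(n)+O(x^2/\lambda)$. This is both $o(nx)$ and at most $m/3+o(m)$. By (3.2), either $e\ge m-n\ge2m/3$ or $e\ge n(d-y+\sqrt n)\ge nx/4$. So (3.1) holds.

The gain is at most $(1+o(1))x^2/(2\lambda)+o(n)$. If $d<\sqrt n$, this is $o(n)$. Otherwise $\lambda=\Lambda$, and we use $x^2\le(1+\lambda^{-1/2})(d-y)^2+16(1+\lambda^{1/2})n$. $\square$

For small $y$ the core will be a union of disjoint directed cycles. Every run of GR on such a union returns exactly one arc of each cycle. For larger $y$ we use the following cores.

**Lemma 3.3** Let $h\ge2$ and $P>4h$ be coprime integers, let $w\in\{1,\dots,P\}$, and let $\sigma\in\{1,2\}$. Put $\alpha=w/P$ and $\beta=1-(1-\alpha)^2$. There is a core with $P+3$ vertices and $P(\beta h+O(1))$ arcs, of which at most $\beta h^2/2+P/3+O(h)$ are descending, on which some run of GR has gain
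$$\sigma w+(P-w)/3+O(1).$$
If $\sigma=2$, every run has this gain. The implied constants are absolute.

**Proof** Identify $0,\dots,P-1$ with $\mathbb Z_P$. Call the vertices $v_t=th\bmod P$, for $0\le t<w$, *active*. All other vertices, including $P$, $P+1$ and $P+2$, are *passive*. Put $v_w=P$ and $v_{w+1}=P+1$, and let
$$I_t=\{(t-1)h+1,\dots,th-1\}\subseteq\mathbb Z_P.$$
The arcs are as follows.

* *Base arcs* $u\to u+i$ in $\mathbb Z_P$, for $1\le i<h$, whenever at least one end is active.
* *Spiral arcs* $v_t\to v_{t+i}$, for $0\le t<w$ and $1\le i\le\sigma$.
* An arc to $P+2$ from each active vertex of $I_0$.
* The arcs of $\lfloor(P+3-w)/3\rfloor$ disjoint directed cycles which cover the passive vertices, each with one descending arc.

Since $P>4h$, there are no parallel or opposite arcs.

The intervals $[th,(t+1)h)$, for $0\le t<w$, tile $[0,wh)$. So they cover each residue modulo $P$ exactly $\lfloor\alpha h\rfloor$ or $\lceil\alpha h\rceil$ times. Equivalently, any $h$ consecutive elements of $\mathbb Z_P$ include $\alpha h+O(1)$ active vertices. An active vertex sends $h-1$ base arcs, and a passive vertex of $\mathbb Z_P$ sends $\alpha h+O(1)$. As $\alpha+(1-\alpha)\alpha=\beta$, the number of arcs is as stated.

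A descending base arc has the form $P-h+i\to j$ with $0\le j<i<h$. If its tail is active and is not $v_{w-1}$, then $i$ is active. So, with fewer than $h$ exceptions, the pair $\{i,j\}$ contains an active vertex. There are $\beta h^2/2+O(h)$ such pairs. At most $3h$ spiral arcs and $P/3+1$ cycle arcs are descending. This gives the stated bound.

Suppose that exactly $v_0,\dots,v_{t-1}$ have been deleted, where $0\le t<w$. In the original digraph, the base in-neighbours of $v_i$ form $I_i$ and its base out-neighbours form $I_{i+1}$. By telescoping, the base arcs now contribute to $\delta(u)$
$$\mathbf 1[u\in I_t]-\mathbf 1[u\in I_0]\quad\text{for active }u,\qquad\mathbf 1[u\in I_t]-\mathbf 1[u\in I_w]\quad\text{for passive }u\in\mathbb Z_P.$$
The arcs to $P+2$ cancel the term $-\mathbf 1[u\in I_0]$. The spiral arcs contribute $\sigma$ at $v_t$, at most $\sigma-1$ at $v_{t+1}$, and at most 0 elsewhere. Neither $v_t$ nor $v_{t+1}$ lies in $I_t$. Hence $\delta(v_t)=\sigma$, and all other vertices have $\delta\le1$.

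The cycles and the spiral arcs ensure that there is no sink and that only $v_t$ can be a source. For $t=0$ it is not a source, so we have a core. Whether or not $v_t$ is a source, GR may delete it next, and must do so if $\sigma=2$. This gains $\sigma$. When the active vertices are gone, only the cycles remain, and they yield gain $(P-w)/3+O(1)$. $\square$

**Theorem 3.4** Let $3n\le m=o(n^2)$ and $k\ge1$. Among connected digraphs with $n$ vertices, $m$ arcs and $r^*(G)\le k$:

(a) there is one on which some run of GR has gain at most $(1+o(1))\Phi$;

(b) there is one on which every run has gain at most $(2+o(1))\Phi$. The constant 2 can be replaced by 1 if $d^2=o(n\ln n)$, if $k/d^2\to0$, if $k/d^2\to\infty$, or if $\Phi/n\to\infty$.

**Proof** Fix $y$ with $0\le y\le\min\{d,\sqrt{2k}\}$, and take $p$ from Lemma 3.2.

Suppose first that $y\le4\sqrt n$. Let $K$ consist of $\min\{k,\lfloor p/3\rfloor\}$ disjoint directed cycles covering $p$ vertices, each with one descending arc. Then (3.2) holds. Every run on $K$ has gain
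$$p-2\min\{k,\lfloor p/3\rfloor\}\le\psi(0)+2\le\psi(y)+2.$$
Lemma 3.2 gives a digraph on which every run has gain at most $(1+o(1))f(y)$.

Suppose now that $y>4\sqrt n$. Put $P=p-3$, and let $w$ be the least positive integer for which, in the notation of Lemma 3.3,
$$\beta\ge\max\{y^2/(2k),\ \sqrt{d/n}\}.$$
Then $w\le P$ and $\alpha\le1-\sqrt{1-y^2/(2k)}+o(1)$. Choose $h$ coprime to $P$ with
$$(y-2\sqrt n)/\beta-\sqrt n\ \le\ h\ \le\ (y-2\sqrt n)/\beta.$$
Such an $h$ exists. Indeed, if $P$ has $\omega$ distinct prime factors, then inclusion–exclusion gives at least $2^{-\omega}\sqrt n-O(2^\omega)$ choices, and $2^\omega=P^{o(1)}$.

We have $\sqrt n\le h\le\sqrt{dn}=o(n)$, so Lemma 3.3 applies. Since $y-3\sqrt n\le\beta h\le y-2\sqrt n$, its core satisfies (3.2). Also
$$k-\frac{\beta h^2}2\ \ge\ \frac{y^2-(y-2\sqrt n)^2}{2\beta}\ \ge\ 6n,$$
so the core has at most $k$ descending arcs. The gain in Lemma 3.3 is
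$$P-\tfrac23(1-\alpha)P+(\sigma-1)w+O(1)\ \le\ \psi(y)+(\sigma-1)w+o(n).$$
By Lemma 3.2, the choice $\sigma=1$ gives a digraph with some run of gain at most $(1+o(1))f(y)$. The choice $\sigma=2$ gives one on which every run has gain at most $(1+o(1))f(y)+w$.

Take $y$ to minimize $f$. This proves (a), and also the first statement of (b), because $w\le\psi(y)+o(n)$. If $\Phi/n\to\infty$, then $w=o(\Phi)$. The same holds if $k/d^2\to\infty$, since then $\alpha\to0$. If $d^2=o(n\ln n)$ or $k/d^2\to0$, then $f(0)=(1+o(1))\Phi$, and we use the first construction with $y=0$. $\square$

The two extreme choices of $k$ give the results stated in the Abstract.

**Corollary 3.5** For $3n\le m=o(n^2)$ there is a strongly connected digraph with $n$ vertices, $m$ arcs and $r^*(G)=1$ on which every run of GR returns
$$\frac m2-(1+o(1))\left(\frac n2+\frac{m^2}{4n^2\ln(n^2/m)}\right)$$
arcs. No proper subset of the returned set meets all directed cycles. The worst-case ratio $|R(s)|/r^*(G)$ on $n$ vertices is $\Theta(n^2)$ under every tie-breaking rule.

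**Proof** For $k=1$ we have $\Phi=n+d^2/(2\Lambda)+o(n)$. Apply Lemma 3.2 with $y=0$. Let $K$ be the cycle $0\to1\to\dots\to p-1\to0$ together with the chord $z\to z+2$, where $z$ is the first vertex of the set $Z$ of Lemma 3.1. On $K$, GR deletes $z$ and trims the rest, with gain $p-1$. Lemma 3.2 and Theorem 2.3 now give the size of the output.

The returned arcs are $z-1\to z$ and the arcs from $K$ to the hubs and to $u^*$. The tails of the latter are less than $z$, and each of their heads sends an arc into $Z$. No arc of the path $z\to\dots\to p-1\to0\to\dots\to z-1$ is returned. Hence each returned arc lies on a directed cycle which contains no other returned arc.

The error terms tend to zero with $m/n^2$. So for a small fixed $\epsilon>0$, all large $n$, and $m=\lfloor\epsilon n^2\rfloor$, every run returns at least $m/3$ arcs. The matching bound $O(n^2)$ on the ratio is trivial. $\square$

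**Corollary 3.6** For $3n\le m=o(n^2)$ there is a connected digraph with $n$ vertices and $m$ arcs on which every run of GR returns $m/2-(1/6+o(1))n$ arcs.

**Proof** Take $k=m$. Then $k/d^2=n/d\to\infty$, and $n/3\le\Phi\le f(d)=n/3+o(n)$. Apply Theorems 2.3 and 3.4(b). $\square$

## 4 REMARKS

The question in [ELS93] also names the Berger/Shor algorithm. Its randomized form deletes the vertices in uniformly random order and gains $|\delta(u)|$ at each deletion. A bad example for it is much easier to find.

Take the $h$-th power of a directed path, with $h\le n/2$, and add an arc from the last vertex to the first. Then $r^*(G)=1$, $m=\Theta(hn)$ and $\sum_u|\delta(u)|=O(h^2)$. Generate the order by independent uniform deletion times. Given the time of $u$, its neighbours survive it independently, with a common probability. So the value of $\delta(u)$ at deletion has variance $O(h)$, and its mean is no larger in modulus than the initial value. The expected gain is therefore $O(h^2+n\sqrt h)$, which is $o(m)$ when $h\to\infty$ and $h=o(n)$.

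Thus, for either algorithm, a small value of $r^*(G)$ cannot by itself explain the good results seen in experiments. For GR, Corollary 3.5 shows that neither a better tie-breaking rule nor a final pass which discards redundant arcs changes this.

Our asymptotic formula does not cover $m<3n$ or $m=\Theta(n^2)$. In particular, the constant in the approximation ratio $\Theta(n^2)$ remains unknown. Also, when $k=\Theta(d^2)$ and $\Phi=O(n)$, Theorem 3.4(b) leaves room for the best tie-breaking rule to improve the worst-case gain by a factor of up to 2. It would be interesting to know whether it does, and whether such a rule can be implemented in linear time.
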